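# Generic sparsity structure and dead zones in optimal control of the heat equation with a mixed control-state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse optimal control problem for the heat equation is studied under box constraints and the mixed constraint $u\le u_d+y$. The bounds are constant, the Tikhonov parameter is positive, and the lower control bound is assumed to be feasible. We ask whether the optimal control can vanish where the modulus of the adjoint state exceeds the sparse parameter. This is possible only in the dead zone $\{y=-u_d\}$. It does happen for suitable targets if the horizon exceeds an explicit threshold, and then it happens for an open set of targets in every spatial semidiscretization by a graph Laplacian. For the heat equation itself, we prove that for each fixed sparse parameter the dead zone is a null set for a dense $G_\delta$ set of targets in $L^q$, where $1+N/2<q<\infty$ and $q\ge2$. For these targets the Lagrange multipliers are unique, and an exact sparsity formula holds.

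## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded connected Lipschitz domain and $Q=\Omega\times(0,T)$. We consider the problem

$$\min\ \iint_Q\Big(\tfrac12|y-y_Q|^2+\tfrac\nu2u^2+\kappa|u|\Big)\,dx\,dt \tag{1.1}$$

for the state equation

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0, \tag{1.2}$$

under the constraints

$$u_a\le u\le u_b,\qquad u\le u_d+y\qquad\text{a.e. in }Q. \tag{1.3}$$

Here $\nu,\kappa,u_d>0$ and $u_a<0<u_b\le\infty$ are constants. The target $y_Q$ belongs to $L^q(Q)$ with $1+N/2<q<\infty$ and $q\ge2$. We assume throughout that the control $u\equiv u_a$ is feasible, that is,

$$T\le T_0+1,\qquad T_0:=u_d/|u_a|. \tag{1.4}$$

Under box constraints alone, the optimal control vanishes exactly where the adjoint state satisfies $|\psi|\le\kappa$; see Stadler [16] and Casas, Herzog and Wachsmuth [4]. For (1.1)–(1.4), Casas and Tröltzsch [5] established bounded Lagrange multipliers and obtained the same equivalence for large $\kappa$. For arbitrary $\kappa$, they could deduce from $u=0$ only the one-sided bound $\psi\le\kappa$.

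*Is the missing bound $\psi\ge-\kappa$ true?* It can fail only in the set
$$D=\{(x,t)\in Q:\ y(x,t)=-u_d\},$$
which we call the *dead zone*. There the mixed constraint is active exactly at the kink of $|u|$. The state equation does not force $D$ to be a null set, because a constant state with zero control solves the heat equation.

The answer has two parts.

- For $T\le T_0$ the dead zone is empty. For every $T\in(T_0,T_0+1]$ there are targets for which the missing bound fails, whichever multiplier is chosen (Theorem 3.3). After spatial discretization by a graph Laplacian, it fails for an open set of targets (Theorem 3.4).
- For the heat equation, the dead zone is a null set for a dense $G_\delta$ set of targets, for every fixed $\kappa>0$. This is our main result, Theorem 3.2. It yields unique multipliers and the formula
$$u=0\iff |\psi|\le\kappa\ \text{ and }\ y>-u_d .$$

The condition $y>-u_d$ cannot be omitted. The implication $|\psi|\le\kappa\Rightarrow u=0$ and the projection formula for the subgradient are stated in [5, Theorem 3.8] for all $\kappa$, but they fail on an open set of targets if $T>T_0$; see Theorem 3.3(i). The results of [5] on multipliers and on large $\kappa$ are not affected.

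Regular multipliers for semilinear problems with mixed constraints are obtained in [14, 6, 12] under separation conditions on active sets. The closest of these papers is [6], which treats sparse controls and verifies its condition for large $\kappa$. Such conditions concern the existence of multipliers. They do not address the coincidence of an active constraint with the kink of the objective.

Classical genericity theorems such as [15] perturb the constraints as well as the objective, and the generic bang-bang property in [9] rests on linear perturbations in the control. We perturb only the target. Theorem 3.4 shows that our result has no counterpart for finitely many spatial degrees of freedom.

The proof uses unique continuation and three further known ideas: the fixed point approach of Fabre, Puel and Zuazua [11] to approximate controllability, the oscillating perturbations used for differential inclusions [7], and the Brøndsted–Rockafellar theorem [3]. The versions of the first and the third that we need are derived in the Appendix.

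## 2. Optimality conditions

### 2.1. Notation and known results

We write $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$. Equations on cylinders over $\Omega$ always carry the homogeneous Neumann condition. The solution operator of (1.2) is $S$, so $S^*f$ solves $L^*v=f$, $v(T)=0$. Unmarked norms and scalar products are those of $L^2$. We use the following facts.

**(F1)** $S$ and $S^*$ map $L^q(Q)$ boundedly into $C^\gamma(\bar Q)$ for some $\gamma\in(0,1)$; see [8]. Their values lie in $W^{2,1}_{2,\rm loc}(Q)$. For a function $v$ in this space, $Lv=L^*v=0$ a.e. on each level set of $v$.

**(F2)** The kernel $k_t$ of the Neumann heat semigroup $e^{t\Delta}$ satisfies
$$|\partial_t^jk_t(x,x')|\le Ct^{-j-N/2}e^{-c|x-x'|^2/t},\qquad 0<t\le 2T,\quad j=0,1,2;$$
see [13, Chapter 6].

**(F3)** Let $G$ be open and connected, and let $v\in W^{2,1}_{2,\rm loc}$ satisfy $|Lv|\le|v|$ near $G\times\{t_0\}$. If $v(\cdot,t_0)$ vanishes to infinite order at a point of $G$, then it vanishes in $G$; see [1, 10].

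**(F4)** If $Lv=\theta v$ in $\Omega\times(t_1,t_2)$ with bounded $\theta$, and $v(t_2)=0$, then $v\equiv0$; see [2].

By time reversal, (F3) and (F4) have analogues for $L^*$.

### 2.2. The optimality system

It is convenient to shift the state, the target and the adjoint state:
$$w=u_d+y,\qquad g=u_d+y_Q,\qquad p=\kappa-\psi .$$
The mixed constraint becomes $u\le w$, and $D=\{w=0\}$. The condition $|\psi|\le\kappa$ becomes $0\le p\le2\kappa$.

The feasible controls are uniformly bounded, and there is a unique optimal control $u_g$ with state $w_g$ [5, Section 2]. By comparison and (1.4), every feasible state satisfies

$$w\ge u_d+u_at>u_a\quad\text{in }Q. \tag{2.1}$$

Define a convex function on $\mathbb R^2$ by $\ell(u,w)=\frac\nu2u^2+2\kappa u^+$ if $u_a\le u\le\min\{u_b,w\}$, and $\ell=+\infty$ otherwise.

**Lemma 2.1.** *A feasible control $u$ with state $w$ is optimal for $g$ if and only if there is $\mu\in L^\infty(Q)$ such that*

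$$p=\kappa+S^*(g-w+\mu),\qquad (p,-\mu)\in\partial\ell(u,w)\ \text{ a.e.} \tag{2.2}$$

*For feasible $u$, the inclusion is a.e. equivalent to the two conditions*

$$u=U(w,p):=\min\Big\{w,\ u_b,\ \max\big\{u_a,\ \nu^{-1}\big((p-2\kappa)^+-p^-\big)\big\}\Big\}, \tag{2.3}$$

$$\begin{cases}\mu=0&\text{if }u<w,\\ \mu=p-\nu w&\text{if }u=w<0,\\ \mu=p-2\kappa-\nu w&\text{if }u=w>0,\\ (p-2\kappa)^+\le\mu\le p&\text{if }u=w=0.\end{cases} \tag{2.4}$$

*Proof.* By [5, Theorem 3.4(i), Remark 3.5] and convexity, optimality is equivalent to
$$\psi+\nu u+\kappa\lambda+\mu_b+\mu-\mu_a=0,\qquad \psi=S^*(w-g-\mu).$$
Here $\lambda\in\partial|u|$ a.e., and $\mu_a,\mu_b,\mu\ge0$ are bounded multipliers complementary to $u\ge u_a$, $u\le u_b$ and $u\le w$. This is (2.2).

Formula (2.3) says that $u$ minimizes $r\mapsto\ell(r,w)-pr$. On $\{u=w\}$ the lower bound is inactive by (2.1). The bound $u_b$ is inactive a.e. there, because $u=Lw=0$ a.e. on $\{w=u_b\}$. Hence $\mu=p-\kappa(1+\lambda)-\nu w$ a.e. on this set, which gives (2.4). Conversely, if (2.3) holds, the values in (2.4) are nonnegative and yield a subgradient in each of the four cases. ∎

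We call $(p,\mu)$ a *dual pair* for $g$. The functions $w$, $p$ and $u=U(w,p)$ are continuous on $\bar Q$. By (F1), $u=0$ a.e. on $D$, so the last line of (2.4) applies a.e. on $D$.

**Lemma 2.2.**

*(i) We have $\|w_g-w_{g'}\|^2+\nu\|u_g-u_{g'}\|^2\le(g-g',w_g-w_{g'})$, and $g\mapsto w_g$ is continuous from $L^q(Q)$ to $C(\bar Q)$.*

*(ii) For each bounded set of targets in $L^q(Q)$ there is $M$ such that all dual pairs satisfy $0\le\mu\le M$ and $\|p\|_{C^\gamma(\bar Q)}\le M$.*

*(iii) Let $g_k\to g$ in $L^q(Q)$, with dual pairs $(p_k,\mu_k)$. Along a subsequence, $p_k\to p$ uniformly and $\mu_k\rightharpoonup\mu$, where $(p,\mu)$ is a dual pair for $g$.*

*Proof.* The inequality in (i) is the sum of the two variational inequalities. Since the controls are uniformly bounded, they depend continuously on $g$ in $L^q(Q)$, and (F1) applies.

By (2.4), $0\le\mu\le p^++\nu|u_a|\le c+S^*\mu$. Gronwall's lemma and (F1) give (ii).

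Part (iii) follows from the Arzelà–Ascoli theorem and the strong-weak closedness of the subdifferential of $\iint_Q\ell$. ∎

## 3. Sparsity of optimal controls

### 3.1. Structure of the dead zone

For an optimal control $u$ with state $w$, consider the open set
$$O=\{(x,t)\in Q:\ u_a<u<\min\{0,w\}\}.$$
Every dual pair satisfies $p=\nu u$ on $O$. We call a time $t$ *free* if $\Omega\times\{t\}$ meets $O$, and we denote the closure of the set of free times by $\mathcal T$.

**Theorem 3.1.** *The following holds for every target and every dual pair.*

*(i) Almost everywhere in $Q\setminus D$,*

$$u=0\iff|\psi|\le\kappa\text{ and }w>0,\qquad \lambda=\begin{cases}\mathbb P_{[-1,1]}(-\psi/\kappa)&\text{if }w>0,\\-1&\text{if }w<0,\end{cases} \tag{3.1}$$

*where $\mathbb P_{[-1,1]}$ is the projection onto $[-1,1]$.*

*(ii) For a.e. $(x,t)\in D$ with $p(x,t)>0$, the function $w(\cdot,t)$ vanishes on the whole component of $\{p(\cdot,t)>0\}$ that contains $x$.*

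*(iii) The set of times with $w(\cdot,t)\equiv0$ is empty or a closed interval $[t_*,t^*]$. If $t_*<t^*$, then $t_*$ is the limit of a strictly increasing sequence of free times. In all other cases, $D\subset\Omega\times\mathcal T$ up to a null set.*

If $t_*<t^*$, we speak of a *total dead zone* with *entry time* $t_*$.

*Proof.* (i) If $w<0$, then $u<0$. If $w>0$, then (2.3) shows that $u$ is negative, zero or positive according as $p<0$, $0\le p\le2\kappa$ or $p>2\kappa$. In the middle case all constraints are inactive, so $\lambda=-\psi/\kappa$.

(ii) We prove more generally that a.e. zero of $w$ spreads over its component of the time slice of any open set $V\subset Q$ on which $u\ge\min\{0,w\}$. By (2.3), $\{p>0\}$ is such a set.

In $V$ we have $Lw=\theta w$ with $0\le\theta\le1$. Let $Q_r$ be the backward parabolic cylinders at a point of $D\cap V$. For almost every such point, $|Q_r\setminus D|=o(|Q_r|)$ as $r\to0$. The local maximum estimate gives
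$$\sup_{Q_r}|w|\le \frac c{|Q_{2r}|}\iint_{Q_{2r}}|w|\le o(1)\sup_{Q_{2r}}|w|.$$
Thus $w$ vanishes to infinite order at this point, and (F3) applies.

(iii) If $w(t_1)=0$, then $Lw\le w$ implies $w\le0$ for $t\ge t_1$. Hence $u\le 0$ and $\int_\Omega w$ is nonincreasing for these times. If also $w(t_2)=0$ with $t_2>t_1$, then $w=0$ on $[t_1,t_2]$. This proves the first assertion.

Let $J$ be an open interval without free times. By (2.1), the relatively closed sets $\{u=u_a\}$ and $\{u\ge\min\{0,w\}\}$ are disjoint. They cover the connected set $\Omega\times J$. So either $u\equiv u_a$ on $\Omega\times J$, or $Lw=\theta w$ there.

If $t_*<t^*$, neither alternative is possible for $J=(t_*-\rho,t_*)$. The first contradicts $u(t_*)=0$, and the second contradicts (F4).

Finally, suppose $|D\cap(\Omega\times J)|>0$. Then the second alternative holds, and the argument of (ii) with $V=\Omega\times J$ produces a total dead zone. ∎

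### 3.2. The generic case

We state the main result here. Its first assertion is proved in Section 4.

**Theorem 3.2 (Generic sparsity).** *Fix all data except $y_Q$ as in Section 1. The targets for which $|D|=0$ form a dense $G_\delta$ subset of $L^q(Q)$. For each of them:*

*(i) Formula (3.1) holds a.e. in $Q$. In particular, $u=0$ implies $|\psi|\le\kappa$ a.e.*

*(ii) The adjoint state, the subgradient $\lambda$ and the Lagrange multipliers are unique.*

*(iii) If $g_k\to g$ in $L^q(Q)$, then any multipliers $\mu_k$ for $g_k$ converge to $\mu$ in $L^r(Q)$ for all $r<\infty$.*

*Proof of (i)–(iii).* Let $|D|=0$. Part (i) is Theorem 3.1(i).

By (2.4), the difference $\eta$ of two adjoint states solves $L^*\eta=1_{\{u=w\}}\eta$ with $\eta(T)=0$. So $\eta=0$. Now (2.4), (3.1) and the stationarity equation determine $\mu$, $\lambda$, $\mu_a$ and $\mu_b$.

In (iii), Lemma 2.2 and (2.3) give uniform convergence of $w_k$, $p_k$ and $u_k$. Where $u<w$, we have $\mu_k=0$ for large $k$. At almost every other point, $w<0$ or $0<w<u_b$. For large $k$, the multiplier $\mu_k$ then equals $(p_k-\nu w_k)^+$ or $(p_k-2\kappa-\nu w_k)^+$, respectively. Dominated convergence completes the proof. ∎

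### 3.3. Exceptional targets and discretization

If $T\le T_0$, then $w>0$ in $Q$ by (2.1), and the classical sparsity formula holds for all targets. This threshold is sharp.

**Theorem 3.3.** *Let $T_0<T\le T_0+1$.*

*(i) For a nonempty open set of targets in $L^q(Q)$, we have $|\psi|<\kappa$ and $u<0$ for all $t$ close to $T$.*

*(ii) There are a Lipschitz target $g=g(t)$ and times $t_1<t_2<T$ such that $u=w=0$ on $\Omega\times[t_1,T]$, while every adjoint state satisfies $\psi(\cdot,t_2)\le-2\kappa$. The multiplier $\mu$ is not unique. The same control is optimal, with the same bound on $\psi$, for all sparse parameters near $\kappa$.*

*Proof.* Fix $T_0<t_1<t_2<T$ with $T-t_2\le1/4$. For a smooth function $p(t)$ with $p(T)=\kappa$, solve $\dot w=U(w,p)$, $w(0)=u_d$. By comparison, (2.1) holds, so $u=\dot w$ is feasible. If $\mu$ satisfies (2.4), then $u$ is optimal for $g=-\dot p+w-\mu$.

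(i) Take $p\le\nu u_a$ on $[0,t_1]$. Then $w(t_1)<0$, and hence $w(T)<0$. The last inequality persists for nearby targets. Since $u\le w$ and $\psi(T)=0$, the claim follows by continuity.

(ii) Take $p<0$ on $[0,t_1)$ and $p>0$ on $(t_1,T]$, with
$$\dot p(t_1)>0,\qquad \max p=p(t_2)=4\kappa,\qquad \int_0^{t_1}\max\{u_a,p/\nu\}\,dt=-u_d .$$
This is possible because $u_at_1<-u_d$. Then $w>0$ before $t_1$ and $w=0$ afterwards. Put $\mu=0$ on $[0,t_1]$ and $\mu=\frac12\big(p+(p-2\kappa)^+\big)$ on $[t_1,T]$. We obtain
$$\int_{t_2}^Tg\,dt=3\kappa-\int_{t_2}^T\mu\,dt\ge2\kappa .$$
Every multiplier is nonnegative, so every adjoint state satisfies $\psi(\cdot,t_2)\le-\int_{t_2}^Tg\,dt\le-2\kappa$.

For $t>t_1$, the distance of $\mu$ from the ends of its interval in (2.4) is at least $c_0(t-t_1)$ with $c_0>0$. We may therefore add $(\eta,-\dot\eta)$ to $(p,\mu)$, for any $\eta(t)$ that is small in $C^1$ and vanishes on $[0,t_2]$. The choice $\eta(T)=0$ gives other dual pairs. The choice $\eta(T)=\kappa'-\kappa$ gives a dual pair for a nearby parameter $\kappa'$. ∎

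Now replace $\Omega$ by $n$ nodes with positive weights. Replace $-\Delta$ by a graph Laplacian $K$, that is, a self-adjoint matrix for the weighted scalar product with nonpositive off-diagonal entries and $K\mathbf 1=0$. Standard finite difference schemes are of this form. The case $n=1$ describes the original problem with spatially constant targets.

**Theorem 3.4.** *Let $g$ and $t_2$ be as in Theorem 3.3(ii). For every such semidiscretization, there is a neighborhood of $g$ in $L^q(0,T;\mathbb R^n)$ on which the optimal solution satisfies $u=w=0$ on $[t_2,T]$ and every adjoint state satisfies $\psi(t_2)<-\kappa$.*

*Proof.* The proof of [5, Theorem 3.4(i)] uses only the nonnegativity and boundedness properties of $S$ and $(I-S)^{-1}$, which hold here as well. Hence (2.2) and Lemma 2.2 remain valid. The functions $u,w,p,\mu$ constructed above solve the semidiscrete system for $g$.

Let $g_k\to g$. After passing to a subsequence, $p_k\to p'$ uniformly, where $(p',\mu')$ is a dual pair for $g$. Since $p'=\nu u$ just before $t_1$, we have $p'(t_1)=0$. For $t\ge t_1$ it follows that $0\le\mu'\le p'\le c(t-t_1)$, and likewise for $\mu$. The ordinary differential equation $L^*(p'-p)=\mu'-\mu$ then gives $|p'-p|\le c(t-t_1)^2$.

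Let $s=t_1+\rho<t_2$. On $[s,T]$ put
$$\zeta_k=\frac{T-t}{T-s}\,z_k,\qquad \tilde p_k=p+S^*(g_k-g)+\zeta_k,\qquad \tilde\mu_k=\mu+L^*\zeta_k,$$
where $z_k\in\mathbb R^n$ is chosen so that $\tilde p_k(s)=p_k(s)$. Since $K$ is bounded, $|\tilde p_k-p|+|\tilde\mu_k-\mu|\le c\rho^2$ for large $k$, with $c$ independent of $\rho$. The margin in (2.4) is at least $c_0\rho$. For a fixed small $\rho$, we conclude that $(\tilde p_k,-\tilde\mu_k)\in\partial\ell(0,0)$ on $[s,T]$.

The difference $p_k-\tilde p_k$ vanishes at $s$ and $T$, and $L^*(p_k-\tilde p_k)=-w_k+\mu_k-\tilde\mu_k$. Testing with $w_k$ and using the monotonicity of $\partial\ell$, we find
$$-\int_s^T|w_k|^2\,dt=\int_s^T\big[(p_k-\tilde p_k,u_k)-(\mu_k-\tilde\mu_k,w_k)\big]\,dt\ge0 .$$
Thus $w_k=u_k=0$ on $[s,T]$. Finally, $\psi_k(t_2)\le-(S^*g_k)(t_2)<-\kappa$ for large $k$. Since the sequence was arbitrary, the theorem follows. ∎

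**Remark 3.5.** The dense $G_\delta$ set of Theorem 3.2 may depend on $\kappa$. The proof changes targets by bounded amounts on sets of small measure, so it needs $q<\infty$. We do not know whether the theorem holds in $C(\bar Q)$ or in spaces of smooth targets.

## 4. Perturbation of the target

### 4.1. Targets with the same optimal state

Fix an optimal control $u$ with state $w$. Let $\mathcal P$ be the set of all pairs
$$(p,\mu)\in\big(\kappa+S^*L^q(Q)\big)\times L^\infty(Q)\quad\text{with}\quad(p,-\mu)\in\partial\ell(u,w)\ \text{a.e.}$$
This set is convex. It is complete for the distance $\|L^*(p-p')\|_{L^q}+\|\mu-\mu'\|_{L^q}$. By Lemma 2.1, the map
$$G(p,\mu)=L^*p+w-\mu$$
sends $\mathcal P$ onto the closed convex set $F=\{g:\ w_g=w\}$.

For two elements of $\mathcal P$ with targets $g$ and $g'$, write $\eta=p'-p$ and $m=\mu'-\mu$. Then

$$g'-g=L^*\eta-m,\qquad \eta=0\ \text{ on }O,\qquad m=1_{\{u=w\}}\,\eta\ \text{ a.e. in }Q\setminus D. \tag{4.1}$$

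Given $(p,\mu)\in\mathcal P$, define
$$b(x,t,r)=\begin{cases}1_{\{u=w\}}\,r&\text{in }Q\setminus D,\\ \min\{r,0\}&\text{in }D\cap\{p\le2\kappa\},\\ r&\text{in }D\cap\{p>2\kappa\}.\end{cases}$$
A *variation* on $(t_1,t_2)$ is a solution of

$$L\omega=b(\cdot,\omega)+1_O\,\xi,\qquad\omega(t_1)=0, \tag{4.2}$$

with some $\xi\in L^2$. We say that $\mu$ is *adapted* to $\omega$ on a subset of $D$ if, on that subset, $\mu=p$ where $\omega<0$ and $\mu=(p-2\kappa)^+$ where $\omega>0$. Adapting $\mu$ keeps the pair in $\mathcal P$ and changes $G(p,\mu)$ pointwise by at most $2\kappa$.

**Lemma 4.1.** *For every variation $\omega$ and every $(p',\mu')\in\mathcal P$,*

$$(\omega(t_2),\eta(t_2))+\int_{t_1}^{t_2}\!\!\int_\Omega(g'-g)\,\omega=\int_{t_1}^{t_2}\!\!\int_\Omega\big(\eta\,b(\cdot,\omega)-m\,\omega\big). \tag{4.3}$$

*The last integrand vanishes a.e. outside $D$. It is nonpositive a.e. where $\mu$ is adapted to $\omega$.*

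*Proof.* The identity and the assertion outside $D$ follow from (4.1) by integration by parts. Let $\mu$ be adapted at a point of $D$. If $\omega<0$, then $b=\omega$ and $m=\mu'-p\le\eta$. If $\omega>0$, then $b=1_{\{p>2\kappa\}}\omega$, and convexity gives
$$m\ge(p'-2\kappa)^+-(p-2\kappa)^+\ge1_{\{p>2\kappa\}}\,\eta .$$
In both cases $\eta b-m\omega\le0$. ∎

### 4.2. Total dead zones

We first show that a small change of the target makes the adjoint state unique at the entry time.

**Lemma 4.2.** *Assume that $w$ has a total dead zone. Let $(p,\mu)\in\mathcal P$ and $0<\rho<t_*$. One can change $\mu$ on $D\cap\{t_*-\rho<t<t_*\}$, staying in $\mathcal P$, so that the following holds. Every $(p',\mu')\in\mathcal P$ with $G(p',\mu')=G(p,\mu)$ for $t<t_*$ satisfies $p'(t_*)=p(t_*)$.*

*Proof.* By Theorem 3.1(iii), there are disjoint intervals $(s_k,s_k')\subset(t_*-\rho,t_*)$, each containing a free time, with $s_k'\to t_*$. Let $(v_k)$ be dense in $L^2(\Omega)$. Lemma 5.1 provides variations $\omega_k$ on $(s_k,s_k')$ with $\|\omega_k(s_k')-v_k\|\le1/k$. Adapt $\mu$ to $\omega_k$ on the part of $D$ in each interval.

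By Lemma 4.1, $(\omega_k(s_k'),\eta(s_k'))\le0$ for all $k$. Passing to the limit along subsequences, we obtain $(v,\eta(t_*))\le0$ for every $v\in L^2(\Omega)$. ∎

**Theorem 4.3.** *For every closed interval $I\subset(0,T)$ of positive length, the closed set $E_I=\{g:\ w_g=0\text{ on }\Omega\times I\}$ has empty interior in $L^q(Q)$.*

*Proof.* Suppose that $E_I$ contains an open ball $B$ of radius $R$. We show that the entry time can be postponed indefinitely without leaving $B$.

Take $M$ from Lemma 2.2 for $B$, and fix $\varepsilon>0$ with $8\varepsilon|Q|^{1/q}<R$. Choose $0<\delta<\min\{1,|I|/2\}$ with $C_1\delta^{\gamma/2}<\varepsilon$. The constant $C_1$ arises in (4.5) and depends only on $M$, $|I|$ and the fixed data.

Let $g\in B$ have entry time $t_*$, and put
$$\beta_0(t)=\varepsilon\,(\delta-|t-t_*-\delta|)^+,\qquad f_g=-\dot\beta_0-\beta_0 .$$
Then $|f_g|\le2\varepsilon$, and $f_g$ is supported in $[t_*,t_*+2\delta]\subset[t_*,t^*]$.

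**Claim.** *If $g+f_g\in B$, then there are targets arbitrarily close to $g+f_g$ whose entry time exceeds $t_*+\delta$.*

The claim gives a contradiction as follows. Apply it repeatedly, starting at the center of $B$, with approximation errors whose sum is less than $R/2$. Each time belongs to the supports of at most two of the functions $f_g$ that occur. Their partial sums therefore have norm at most $4\varepsilon|Q|^{1/q}<R/2$. So the iteration never leaves $B$, and the entry times tend to infinity.

It remains to prove the claim. Let $(p,\mu)$ be a dual pair for $g$, and let $\mathcal P$ and $F$ refer to $w=w_g$.

*(i) Raising the adjoint state.* Let $\varphi$ be a Neumann eigenfunction of $-\Delta$ with a large eigenvalue $\Lambda>2/\delta$. Let $\beta$ be the continuous function that vanishes outside $(t_*,t_*+2\delta)$, satisfies
$$\beta(t_*+\tau)=\varepsilon\tau+20M/\Lambda\quad\text{for }1/\Lambda\le\tau\le\delta,$$
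and is affine on the two remaining intervals. By (2.4), $(p+\beta,\mu+\beta)\in\mathcal P$. Apply Lemma 4.2 to this pair, call the result $(p_1,\mu_1)$, and set
$$g_1=G(p_1,\mu_1),\qquad h=5M\operatorname{sign}\varphi(x)\;1_{(t_*+1/\Lambda,\;t_*+2/\Lambda)}(t).$$
As $\Lambda\to\infty$ and $\rho\to0$, the targets $g_1+\alpha h$ converge to $g+f_g$ in $L^q(Q)$, uniformly for $\alpha\in[0,1]$. We may thus assume that they lie in $B$ and are as close to $g+f_g$ as required.

*(ii) Leaving $F$.* Suppose $g_1+\alpha h=G(p',\mu')$ with $(p',\mu')\in\mathcal P$. Then $\eta=p'-p_1$ and $m=\mu'-\mu_1$ satisfy

$$L^*\eta=\alpha h+m,\qquad\eta(T)=\eta(t_*)=0,\qquad|m|\le M. \tag{4.4}$$

For $\alpha=1$ this is impossible, because
$$(\eta(t_*),\varphi)=\int_{t_*}^Te^{-\Lambda(t-t_*)}(h+m,\varphi)\,dt\ge\frac{M\|\varphi\|_{L^1}}\Lambda\big(5(e^{-1}-e^{-2})-1\big)>0 .$$
Hence the largest $\alpha\in[0,1]$ with $g_1+\alpha h\in F$, say $\alpha^*$, is less than $1$.

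*(iii) Positivity at $\alpha^*$.* We show that every dual pair $(p',\mu')$ for $g_1+\alpha^*h$ satisfies $p'>0$ on the compact set
$$Q'=\bar\Omega\times[t_*+1/\Lambda,\ t_*+\delta].$$
We know that $p'\ge0$ there. Suppose $p'(x_0,t_*+\tau)=0$ at a point of $Q'$.

In the total dead zone, $|m|\le\max\{p',p_1\}$ by (2.4). The functions $p'$ and $p_1$ agree at $t_*$ and have Hölder norm at most $M$. Since the zone lasts at least for the time $|I|$, and $|m|\le M$ afterwards,
$$|m(x,t_*+s)|\le c\,(|x-x_0|+s+\tau)^\gamma,\qquad 0<s<T-t_* .$$
Subtract $(2-e^{\tau\Delta})\eta(t_*)=0$ from Duhamel's formula for $\eta(t_*+\tau)$. This gives
$$\eta(t_*+\tau)=\int_0^{T-t_*}\Big(1_{\{s>\tau\}}e^{(s-\tau)\Delta}-2e^{s\Delta}+e^{(s+\tau)\Delta}\Big)(\alpha^*h+m)(t_*+s)\,ds .$$
The operator in parentheses has norm at most $4$ on $L^\infty(\Omega)$. So $h$ contributes at most $20M/\Lambda$.

For $m$ we evaluate at $x_0$ and use (F2). If $s\le2\tau$, the integrand is bounded by $c\tau^{\gamma/2}$. If $s>2\tau$, the operator is a second difference, and the integrand is bounded by $c\tau^2s^{-2+\gamma/2}$. Therefore

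$$|\eta(x_0,t_*+\tau)|\le20M/\Lambda+C_1\tau^{1+\gamma/2}<\beta(t_*+\tau). \tag{4.5}$$

But $-\eta=p_1=p+\beta\ge\beta$ at this point, a contradiction.

*(iv) Conclusion.* Let $\alpha>\alpha^*$ be close to $\alpha^*$, and let $w_\alpha$ be the optimal state for $g_1+\alpha h$. By (iii) and Lemma 2.2(iii), its dual pairs satisfy $p_\alpha>0$ on $Q'$. Thus $Lw_\alpha=\theta w_\alpha$ in $Q'$ with $0\le\theta\le1$.

We have $w_\alpha\ne w=w_{g_1}$, and $w=0$ on the support of $h$. Lemma 2.2(i) yields
$$0<\|w_\alpha-w\|^2\le\alpha\,(h,w_\alpha).$$
So $w_\alpha\not\equiv0$ in $Q'$, and (F4) gives $w_\alpha(t_*+\delta)\ne0$. The total dead zone of $w_\alpha$ contains $\Omega\times I$, and $t_*+\delta<\max I$. Its entry time therefore exceeds $t_*+\delta$. ∎

### 4.3. Other dead zones

We return to the setting of Section 4.1. The plan is to move $\mu$ to the ends of its interval in (2.4) and then to find a variation with the matching signs. The level $p=2\kappa$ needs separate treatment.

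**Lemma 4.4.** *There is a measurable set $Z\subset D$ such that $p=2\kappa$ a.e. on $Z$ for all pairs in $\mathcal P$, and $D\cap\{p=2\kappa\}=Z$ up to a null set for a dense set of pairs.*

*Proof.* The function $n(p)=|D\cap\{p=2\kappa\}|$ is upper semicontinuous on $\mathcal P$. For two pairs and all but countably many $s\in(0,1)$,
$$n\big((1-s)p+sp'\big)=|D\cap\{p=p'=2\kappa\}|.$$
Hence the open sets $\{n<\inf n+1/k\}$ are dense. By Baire's theorem, the minimizers of $n$ are dense. If $p$ is a minimizer, the same identity shows that every $p'$ equals $2\kappa$ a.e. on $D\cap\{p=2\kappa\}$. Take this set as $Z$. ∎

**Lemma 4.5.** *The targets $G(p,\mu)$ with $(p,\mu)\in\mathcal P$ and $\mu\in\{p,(p-2\kappa)^+\}$ a.e. on $D\setminus Z$ are dense in $F$.*

*Proof.* Start from a pair with $D\cap\{p=2\kappa\}=Z$. On $D\cap\{p=0\}$ we have $\mu=0$, as required. Up to a null set, the rest of $D\setminus Z$ is $D\cap V$, where
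$$V=\{(x,t)\in Q:\ p>0,\ |p-2\kappa|>\nu|w|\}.$$
On compact subsets of this open set, $U(w,p)$ is unchanged by uniformly small changes of $p$.

Put $a=p-\mu$ and $c=\mu-(p-2\kappa)^+$ on $D\cap V$, and $a=c=0$ elsewhere. Approximate $(a,c)$ in $L^q(Q)$ by a step function with values $(a_j,c_j)\in[0,2\kappa]^2$ on finitely many disjoint closed cubes $R_j\subset V$. Choose $\chi_j\in C_c^\infty(\operatorname{int}R_j)$ with $0\le\chi_j\le1$, close to $1_{R_j}$ in $L^q(Q)$. There are periodic functions $H_j\in W^{2,\infty}(\mathbb R)$ with $-H_j''\in\{a_j,-c_j\}$ a.e. Set
$$\eta_k=k^{-2}\sum_j\chi_j(x,t)\,H_j(kx_1).$$
Then $\eta_k\to0$ uniformly, and $L^*\eta_k=-\sum_j\chi_jH_j''(kx_1)+O(1/k)$. Thus $\operatorname{dist}(L^*\eta_k,\{a,-c\})$ can be made arbitrarily small in $L^q(Q)$.

For large $k$, the function $p'=p+\eta_k$ satisfies $U(w,p')=u$. On $D\cap V$, let $\mu'=p'$ where $L^*\eta_k$ is closer to $a$ than to $-c$, and $\mu'=(p'-2\kappa)^+$ otherwise. Elsewhere let $\mu'=\mu+1_{\{u=w\}}\eta_k$. Then $(p',\mu')\in\mathcal P$, and
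$$|G(p',\mu')-G(p,\mu)|\le\operatorname{dist}(L^*\eta_k,\{a,-c\})+|\eta_k| .$$
This proves the lemma. ∎

*Completion of the proof of Theorem 3.2.* By Lemma 2.2(i), the function $d(g)=|\{w_g=0\}|$ is upper semicontinuous on $L^q(Q)$. So $\{d=0\}$ is a $G_\delta$ set, and the continuity points of $d$ form a residual set. By Theorem 4.3, applied to intervals with rational ends, the targets without a total dead zone are also residual.

Let $g_0$ have both properties. It suffices to show $d(g_0)=0$. Let $D,\mathcal P,F,Z$ refer to $w=w_{g_0}$, and let $\varepsilon>0$.

Lemma 4.5 gives a pair $(p,\mu)$ whose target is within $\varepsilon$ of $g_0$ and for which $\mu$ is an endpoint of its interval on $D\setminus Z$. Put $\sigma=-1$ where $\mu=p$, and $\sigma=1$ elsewhere. By Theorem 3.1(iii), $D\subset\Omega\times\mathcal T$ up to a null set. Lemma 5.2 therefore yields a variation $\omega$ on $(0,T)$ with $\sigma\omega>0$ on $D$, except on a set of measure less than $\varepsilon$.

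We change $\mu$ on this exceptional set so that it is adapted to $\omega$ on all of $D\setminus Z$. The resulting target $g\in F$ satisfies
$$\|g-g_0\|_{L^q}\le\varepsilon+2\kappa\varepsilon^{1/q}.$$

Apply (4.3) on $(0,T)$ to an arbitrary $(p',\mu')\in\mathcal P$, noting that $\eta(T)=0$. On $Z$ we have $\eta=0$ a.e., hence $L^*\eta=0$ a.e. by (F1). Both integrands in (4.3) thus equal $-m\omega$ on $Z$, and we may remove $Z$ from both sides. With $\tilde\omega=1_{Q\setminus Z}\,\omega$ we obtain
$$(g'-g,\tilde\omega)\le0\qquad\text{for all }g'\in F.$$
By Lemma 5.3, there are $g_k\to g$ and $s_k>0$ with $(w_{g_k}-w)/s_k\to\tilde\omega$ in measure. We use this convergence on $D$, and the uniform convergence $w_{g_k}\to w$ outside $D$. It follows that
$$\limsup_k d(g_k)\le|D\cap\{\tilde\omega=0\}|\le|Z|+\varepsilon .$$
Since $\varepsilon$ is arbitrary and $d$ is continuous at $g_0$, we get $|D|\le|Z|$. So a dual pair $(p_0,\mu_0)$ for $g_0$ satisfies $p_0=2\kappa$ a.e. on $D$.

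Suppose $|D|>0$. By Theorem 3.1(ii) and Fubini's theorem, for a set of times of positive measure there is a component of $\{p_0(\cdot,t)>0\}$ on which $w=0$ and $p_0\equiv2\kappa$. By continuity, such a component has no boundary point in $\Omega$, so it equals $\Omega$. Then $w$ has a total dead zone, contrary to the choice of $g_0$. ∎

## 5. Appendix – Controllability and a perturbation lemma

### 5.1. Variations with prescribed signs

Let $b$ and $O$ be as in (4.2). The first proof follows the method of [11].

**Lemma 5.1.** *Let $(t_1,t_2)$ contain a free time, let $\omega_1,v\in L^2(\Omega)$, and let $\varepsilon>0$. There is $\xi\in L^2$ such that the solution of $L\omega=b(\cdot,\omega)+1_O\xi$, $\omega(t_1)=\omega_1$, satisfies $\|\omega(t_2)-v\|<\varepsilon$.*

*Proof.* Let $\Theta=\{\theta\in L^2(\Omega\times(t_1,t_2)):0\le\theta\le1\}$, a convex and weakly compact set. For $\theta\in\Theta$ consider the linear problem
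$$L\omega=\theta\omega+1_O\xi,\qquad\omega(t_1)=\omega_1.$$
By compactness of the Duhamel operator, weak convergence of $(\theta,\xi)$ implies convergence of $\omega$ in $C([t_1,t_2];L^2(\Omega))$.

A solution of $L^*\zeta=\theta\zeta$ that vanishes on $O$ vanishes on a whole time slice by (F3). Hence $\zeta(t_2)=0$ by (F4). So the reachable states $\omega(t_2)$ are dense for each $\theta$. By compactness of $\Theta$, finitely many controls suffice to achieve $\|\omega(t_2)-v\|<\varepsilon/2$ for all $\theta$. Thus there is $\alpha>0$ with
$$\min_\xi\big(\alpha\|\xi\|^2+\|\omega(t_2)-v\|^2\big)<\varepsilon^2\qquad\text{for all }\theta\in\Theta .$$

The minimizer is unique and bounded uniformly in $\theta$, and weak limits of minimizers are minimizers. Its state $\omega_\theta$ therefore depends continuously on $\theta$. The map
$$\theta\mapsto\{\theta'\in\Theta:\ \theta'\omega_\theta=b(\cdot,\omega_\theta)\}$$
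has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which proves the lemma. ∎

**Lemma 5.2.** *For every measurable $\sigma:Q\to\{-1,1\}$ and $\varepsilon>0$, there is a variation $\omega$ on $(0,T)$ with $\sigma\omega>0$ on $\Omega\times\mathcal T$, except on a set of measure less than $\varepsilon$.*

*Proof.* By Lusin's theorem, some $v\in C(\bar Q)$ equals $\sigma$ outside a set of measure less than $\varepsilon/2$. Divide $(0,T)$ into $n$ equal open intervals. In each interval $J$ that contains free times, let $s$ be their infimum, and choose $s'\in J$ with $s<s'\le s+n^{-2}$. Proceeding from left to right, use Lemma 5.1 on $(s,s')$ to achieve $\|\omega(s')-v(s')\|\le1/n$. Put $\xi=0$ at all other times.

We have $|b(\cdot,r)|\le|r|$, and $\{v(t):0\le t\le T\}$ is compact in $L^2(\Omega)$. Hence $\|\omega(t)-v(t)\|\to0$ as $n\to\infty$, uniformly in $J$ and in $t\in J$ with $t\ge s'$. These times cover $\mathcal T$ up to a set of measure at most $1/n$. So $\omega\to v$ in measure on $\Omega\times\mathcal T$. ∎

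### 5.2. Normal directions

**Lemma 5.3.** *Let $g\in F$ and $\omega\in L^2(Q)$ satisfy $(g'-g,\omega)\le0$ for all $g'\in F$. Then there are $g_k\to g$ in $L^q(Q)$ and $s_k>0$ such that $(w_{g_k}-w)/s_k\to\omega$ in $L^{q'}(Q)$, where $1/q+1/q'=1$.*

*Proof.* On $L^{q'}(Q)$ define
$$\Phi(v)=\tfrac12\|v\|^2+\tfrac\nu2\|z\|^2+\kappa\|z\|_{L^1}$$
if $v=u_d+Sz$ with a feasible control $z$, and $\Phi(v)=+\infty$ otherwise. This functional is proper, convex and lower semicontinuous. We have $v=w_{g'}$ if and only if $g'\in\partial\Phi(v)$. In particular, $F=\partial\Phi(w)$.

The support function of $\partial\Phi(w)$ is the lower semicontinuous hull of the directional derivative $\Phi'(w;\cdot)$ [17, Section 2.4]. By assumption, its value at $\omega$ is $(g,\omega)$. Hence there are $\omega_k\to\omega$ in $L^{q'}(Q)$ and $s_k>0$ with
$$\Phi(w+s_k\omega_k)-\Phi(w)-s_k(g,\omega_k)\le s_k/k^2 .$$
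So $g$ is an $(s_k/k^2)$-subgradient of $\Phi$ at $w+s_k\omega_k$. The Brøndsted–Rockafellar theorem [3] yields $v_k$ and $g_k\in\partial\Phi(v_k)$ with
$$\|v_k-w-s_k\omega_k\|_{L^{q'}}\le s_k/k,\qquad\|g_k-g\|_{L^q}\le1/k .$$
Since $v_k=w_{g_k}$, the lemma follows. ∎
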